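# Testing the Edge: Online Learning with Probed Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For online learning with a stochastic feedback graph, Esposito, Fusco, van der Hoeven and Cesa-Bianchi (2022) proved the rates $\sqrt{(\alpha/\varepsilon)T}$ and $(\delta/\varepsilon)^{1/3}T^{2/3}$. Their lower bounds hold even if the realized graph is shown after each round. We determine how far these rates can be improved by looking at the graph *before* acting. In each round, the learner may probe $k$ actions to see their realized out-neighborhoods, but no losses. We characterize the minimax regret up to logarithmic factors for every graph law, every $k\ge1$ and every horizon. For independent edges and long horizons there is a dichotomy. In the $\sqrt T$ regime, probes divide the regret by $\sqrt k$ until it reaches an explicit floor, which even a learner who knows all future graphs cannot beat. In the $T^{2/3}$ regime, one probe per round is already as good as knowing all future graphs. One efficient algorithm attains both rates without knowing the edge probabilities, and sees only the neighborhoods it probes or plays.

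## 1 Introduction

We consider a learner who repeatedly chooses one of $K$ actions, whose losses were fixed in advance by an adversary. Playing $j$ reveals the loss of $i$ if the edge $(j,i)$ belongs to a random graph drawn afresh in each round. This happens with an unknown probability $p(j,i)$.

Esposito et al. (2022) motivate this model with sensor networks whose links fail at random. In such a network, it is natural to ping a sensor and ask which of its links are up before committing to it. The answer carries no information about losses. Moreover, acting on it is risky, because a well-connected sensor may be a poor choice.

Without such tests, the worst case is understood. When all edges of a graph have probability $\varepsilon$, Esposito et al. show that the long-horizon regret is of order $\sqrt{(\alpha/\varepsilon)T}$ if the graph is strongly observable, and $(\delta/\varepsilon)^{1/3}T^{2/3}$ if it is weakly observable, up to logarithms. Here $\alpha$ and $\delta$ are the independence and weak domination numbers. The factor $1/\varepsilon$ enters their lower bounds because the action is independent of the current graph. We ask how much of this factor remains when the learner may *probe* $k$ out-neighborhoods first. We also ask how much remains for a *prophet*, who is given the whole sequence of graphs at the start.

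The answer involves four parameters. Write $p(j,U)=\sum_{i\in U}p(j,i)$ and $p(U,U)=\sum_{j\in U}p(j,U)$, and let

$$
\mu=\max_{|U|\ge2}\frac{|U|^2}{p(U,U)},\qquad
\alpha^\sharp=\max\{|U|:p(U,U)\le2|U|\},\qquad
\kappa=\max_{i\ne j}\frac1{p(i,i)+p(j,i)},
$$

$$
\delta^\sharp=\max_U\frac{|U|}{\max\{1,\max_jp(j,U)\}} .
$$

The last maximum ranges over the nonempty independent sets of weakly observable vertices in the support graph.

**Theorem 1 (Informal).** *Suppose that edges are independent, $1\le k\le K$, and $T$ exceeds a polynomial in $K$ and the inverse of the smallest positive edge probability. Up to logarithmic factors, the minimax regret with $k$ probes per round is*

$$
\begin{cases}
\sqrt{\left(\mu/k+\alpha^\sharp+\kappa\right)T}&\text{if the support is strongly observable,}\\[1mm]
(\delta^\sharp)^{1/3}\,T^{2/3}&\text{if the support is weakly observable.}
\end{cases}
$$

*One algorithm attains these rates with no knowledge of the probabilities. The prophet's minimax regret is given by the same expressions without the term $\mu/k$.*

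Thus about $\mu/(\alpha^\sharp+\kappa)$ probes are necessary and sufficient to match the prophet in the first regime, whereas one suffices in the second. The gain is not determined by $\alpha$, $\delta$ and $\varepsilon$. For a bandit whose self-loops have probability $\varepsilon$, probing turns $\sqrt{KT/\varepsilon}$ into $\sqrt{(K+1/\varepsilon)T}$. For $\alpha$ disjoint cliques of size at least $1/\varepsilon$, even the prophet suffers $\sqrt{(\alpha/\varepsilon)T}$.

Theorem 1 follows from a characterization that holds at every horizon and allows any dependence among the edges. For $k=K$, our algorithm attains this general rate without knowing the law. For smaller $k$, outside the setting of Theorem 1, the matching upper bound uses the law.

The main difficulty is that reacting to probes changes both the distribution of the action and the observation probabilities, in a way that depends on the unknown law. We estimate neither. Instead, the algorithm *rehearses* each block of rounds during the preceding block. It draws a pool of tokens from the distribution it wants to play, runs probing rules without acting on them, and charges a token for each decision. It then replays these rules in random order. The tokens control the expected loss, and the rehearsal certifies which losses will be seen.

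**Additional related work.** Feedback graphs are due to Mannor and Shamir (2011). The case $k=K$ is the *informed* setting of Alon et al. (2017). For adversarial sequences of graphs with self-loops, the bounds in terms of independence numbers are the same, up to logarithms, whether each graph is shown before or after acting (Kocák et al., 2014). For weakly observable sequences, Alon et al. (2015) prove a gap of order $K^{1/3}$. These results require every realized graph to be observable, which typically fails here. Cohen et al. (2016) study graphs that are never fully revealed. Probes that carry information about *losses* are a different resource (Bhaskara et al., 2023; Di Gregorio et al., 2026).

Kocák and Carpentier (2023) characterize the regret at all horizons for a fixed graph with self-loops. Our general complexity measure and its lower bound adapt theirs, with probing rules in place of actions. The sets defining $\delta^\sharp$ are analogues of the sparsely dominated independent sets of Alon et al. (2015) and Chen et al. (2021).

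We also borrow several tools. The block estimator is that of Esposito et al. (2022). Pairing rounds with random roles, and working with delayed distributions, appear in Schneider and Zimmert (2023). Interleaved learners come from Weinberger and Ordentlich (2002). Replaying rules is an online-to-batch conversion (Cesa-Bianchi et al., 2004), and Lemma 1(c) uses a threshold argument in the style of Samuel-Cahn (1984).

## 2 Problem Setting

Let $V=[K]$ and $K,T\ge2$. For a directed graph $G$ on $V$, possibly with loops, $N_G(j)$ is the out-neighborhood of $j$. A vertex is *observable* if it has an incoming edge. It is *strongly observable* if it has a loop or incoming edges from all other vertices. A graph has either property if all its vertices do. *Weakly observable* means observable but not strongly observable. A set is independent if no edge joins two distinct members.

The graphs $G_1,\dots,G_T$ are i.i.d. from a law $\mathcal G$ with edge marginals $p(j,i)$. Its *support* is the graph of edges with $p(j,i)>0$. Edges are assumed independent only where stated. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$.

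In round $t$, the learner adaptively probes at most $k\in[K]$ actions, and probing $j$ reveals $N_{G_t}(j)$. It then plays any $I_t\in V$ and observes $(i,\ell_t(i))$ for each $i\in N_{G_t}(I_t)$. Its regret is

$$R_T=\max_{i\in V}\mathbb E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(i)\bigr).$$

Let $R^*_k$ be the minimax regret of learners who also know $\mathcal G$ and see $G_t$ after round $t$. Let $R^*_\infty\le R^*_k$ be the minimax regret when all the graphs are given in advance.

A *$k$-probe rule* is a randomized procedure that probes at most $k$ actions in a single graph $G\sim\mathcal G$ and outputs an action $I$. Rules are mixtures of finitely many deterministic ones, so the maximum below is attained. Define

$$
\rho_k(\gamma)=\min_{S\subseteq V,\,|S|\ge2}\ \max_{\substack{k\text{-probe rules}\\ \mathbb P(I\notin S)\le\gamma}}\ \min_{i\in S}\ \mathbb P\bigl(i\in N_G(I)\bigr),
$$

$$
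\Gamma_k=\min\Bigl\{T,\ \inf_{\gamma\in[0,1]}\Bigl(\sqrt{T/\rho_k(\gamma)}+\gamma T\Bigr)\Bigr\}.
$$

So $\rho_k(\gamma)$ is the rate at which any set of contenders can be monitored while leaving it in at most a fraction $\gamma$ of the rounds. It is nondecreasing in $\gamma$.

Throughout, $L=\lceil24\ln(KT)\rceil$, which satisfies $L\le(KT)^3$. We write $\mathbf e_j$ for the point mass at $j$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only universal constants.

## 3 Rehearsal Approach

We reduce regret minimization to a one-round task: observe as much weight as possible, and leave a given set only when it pays. Proofs for this section are in Appendix A.

### 3.1 Choosing the Probes

**Definition 1 (Selector).** A selector $F$ takes a set $S$ with $|S|\ge2$, a distribution $w$ on $S$, and a price $\theta>0$. It returns a $k$-probe rule with output $I$, together with a credited set $O\in\{\emptyset,N_G(I)\}$, such that

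$$\theta\,\mathbb P(I\notin S)\le\mathbb E\,w(O).\tag{1}$$

The learner must be able to sample $(I,O)$ without playing $I$, either by probing or, if $\mathcal G$ is known, by simulation. The *value* of $F$ is $v(\theta)=\inf_{S,w}\mathbb E\,w(O)$.

We use two selectors. The first, **BestRule**, knows $\mathcal G$. It sets $O=N_G(I)$ and maximizes $\mathbb E\,w(O)$ subject to (1).

The second, **Scout**, knows nothing about $\mathcal G$. Let $j_0$ minimize $w$ over $S$.

1. With probability $1/2$, let $A$ be a uniformly random $k$-subset of $V$. Otherwise, let $A$ be the set formed by $k$ independent draws from $\nu=(w+\mathbf e_{j_0})/2$.
2. Probe $A$. The *score* of $j$ is $s(j)=w(N_G(j))$. Call $j$ *eligible* if $j\in S$ or $s(j)\ge\theta$.
3. Output an eligible $I\in A$ of largest score, with $O=N_G(I)$. If there is none, output $I=j_0$ with $O=\emptyset$.

Scout satisfies (1) because $I\notin S$ implies $w(O)\ge\theta$.

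**Lemma 1.** *For every $\gamma\in[0,1]$:*

- *(a) BestRule has $v(\theta)\ge\rho_k(\gamma)$ whenever $\gamma\theta\le\rho_k(\gamma)$.*
- *(b) Scout has $v(\theta)\ge\frac k{2K}(\rho_K(\gamma)-\gamma\theta)$.*
- *(c) If $N_G(1),\dots,N_G(K)$ are independent, Scout has $v(\theta)\ge\rho_k(0)/200$.*

### 3.2 Rehearsing with Tokens

The next routine prepares a way of playing that observes half of a target distribution $x$, as well as a reference action $J$.

> **Algorithm 1: Stage**
>
> **Input:** a distribution $x$, an action $J$ with $x(J)=0$, an integer $n$, a price $\theta$. Let $B=16Ln$.
>
> 1. Create $B$ tokens labelled by independent draws from $x$, and $B$ tokens labelled $J$. Set $z(i)=0$ for all $i$. Action $i$ is *open* while $z(i)<L$ and *closed* afterwards. A token is *pending* if it is unspent and its label is open.
> 2. For $u=1,\dots,n$, leave the loop if fewer than $B/8$ tokens are pending. Otherwise:
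>    - Let $S_u$ be the set of labels of unspent tokens, and $w_u$ the empirical distribution of the labels of pending tokens.
>    - Run $f_u=F(S_u,w_u,\theta)$ on a fresh graph, without playing, to obtain $(\tilde I_u,O_u)$. Increment $z(i)$ for all $i\in O_u$.
>    - Spend a token labelled $\tilde I_u$ if $\tilde I_u\in S_u$, and any unspent token otherwise. Write $f_u$ on this token.
> 3. The stage *succeeds* if $J$ is closed and the open actions have $x$-mass at most $1/2$.

Since $n<B$, each $S_u$ contains $J$ and another action.

To *perform* a finished stage in a round, draw one of its $2B$ tokens uniformly at random. If it is unspent, play its label. Otherwise, run the rule written on it on the current graph and play the output. Given the finished stage, let $\pi$ be the law of the action played, and let $o(i)$ be the probability of observing $i$. The learner never computes $\pi$ or $o$.

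**Lemma 2.** *For any input to Stage:*

- *(i) For every fixed $\ell\in[0,1]^V$, $\ \mathbb E\langle\pi,\ell\rangle\le\bigl\langle\frac{x+\mathbf e_J}2,\ell\bigr\rangle+\frac1{2n\theta}$.*
- *(ii) With probability at least $1-Ke^{-L/2}$, every closed action has $o(i)\ge L/(8B)$.*
- *(iii) If $n\,v(\theta)\ge34L$, the stage fails with probability at most $2e^{-L}$.*

### 3.3 Rehearse then Perform

Given a distribution $q$ and $\eta\le1/(2L)$, we build a *plan* for $q$ as follows. Let $\bar q(i)=(1-\frac1T)q(i)+\frac1{KT}$, draw $J\sim\bar q$, and set $V_1=V\setminus\{J\}$. For $h=1,\dots,L$, as long as $V_h\neq\emptyset$, run Stage on $x_h=\bar q(\cdot\mid V_h)$ and $J$. Let $V_{h+1}$ consist of the actions of $V_h$ that it leaves open.

The plan succeeds if all its stages do. In that case, the sets $V_h\setminus V_{h+1}$ partition $V\setminus\{J\}$, because $2^{-L}<\min_i\bar q(i)$. Whether or not it succeeds, define

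$$
P_h=\frac{\bar q(V_h)}{2L}+\eta,\qquad
\psi=\frac{\bar q+\mathbf e_J}2-\sum_h\frac{\bar q(V_h)}{2L}\cdot\frac{x_h+\mathbf e_J}2,
$$

where $h$ ranges over the stages that were run. Then $\sum_hP_h\le1$. Since $\bar q(V_h)x_h\le\bar q$, the measure $\psi$ is nonnegative, and its mass is at least $1/2$. Its normalization is the *filler*.

> **Algorithm 2: Rehearse**
>
> Run epochs with $n=1,2,4,\dots$ until time $T$. In epoch $n$, set $\eta=\sqrt{n/T}$, $\theta=\sqrt{T/n^3}$ and $B=16Ln$. If $L\eta>1/2$, play arbitrarily until time $T$. Otherwise, use blocks $\tau=0,1,\dots$ of $2B$ rounds, and let
> $$q_\tau(i)\propto\exp\Bigl(-\eta\sum_{1\le\sigma<\tau,\ \sigma\equiv\tau\ (\mathrm{mod}\ 2)}\hat d_\sigma(i)\Bigr).$$
> In block $\tau$:
>
> 1. Split the rounds into $B$ consecutive pairs. In each pair, a fair coin makes one round *live* and the other a *rehearsal*.
> 2. In rehearsal rounds, play a draw from $\bar q_\tau$. Use the probes to build a plan for $q_{\tau+1}$, reserving $n$ rehearsal rounds for each stage.
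> 3. If $\tau=0$, play the live rounds arbitrarily and skip step 4. Otherwise, take the plan for $q_\tau$. Once for the block, draw $H=h$ with probability $P_h$, and $H=0$ with the remaining probability. In each live round, independently perform stage $H$, or draw from the filler if $H=0$.
> 4. If the plan for $q_\tau$ had failed, end the epoch after this block. Otherwise, let $\hat c(i)$ be the average loss of $i$ observed in live rounds, or $0$ if none was observed. Set $\hat d_\tau(J)=0$ and
> $$\hat d_\tau(i)=\frac{\mathbb I\{H=h\}}{P_h}\bigl(\hat c(i)-\hat c(J)\bigr)\qquad\text{for }i\in V_h\setminus V_{h+1}.$$

A failed plan is still performed. This matters because Lemma 2(i) need not hold conditionally on success.

**Theorem 2.** *Suppose that $n_0\ge1$ and $n\,v(\sqrt{T/n^3})\ge34L$ for all $n\ge n_0$. Then Rehearse, which is not given $n_0$, has $R_T=O(L^2\sqrt{n_0T})$.*

**Corollary 1.** *For every law $\mathcal G$, every $k$ and every $T$:*

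- *(a) With BestRule, $R_T=O(L^{5/2}\,\Gamma_k)$.*
- *(b) With Scout, simultaneously for all $\gamma$ with $\rho_K(\gamma)>0$,*
$$R_T=O\left(L^{5/2}\sqrt{\frac{KT}{k\,\rho_K(\gamma)}}+L^2\Bigl(\frac{\gamma}{\rho_K(\gamma)}\Bigr)^{1/3}T^{2/3}\right).$$
*In particular, $R_T=O(L^{5/2}\,\Gamma_K)$ when $k=K$.*
- *(c) With Scout and independent out-neighborhoods, also $R_T=O\bigl(L^{5/2}\sqrt{T/\rho_k(0)}\bigr)$.*

The $T^{2/3}$ term in (b) does not depend on $k$. This is why one probe suffices in the weakly observable regime: the learner explores rarely, so it can wait for a favorable graph.

## 4 Lower Bounds

The next result matches Corollary 1(a). It is proved in Appendix B.

**Theorem 3.** *For every law $\mathcal G$, every $k$ and every $T$,*

$$R^*_k\ge\Gamma_k/64\qquad\text{and}\qquad R^*_\infty\ge\Gamma_K/64.$$

The idea is that the behavior of a learner in a uniformly random round is a $k$-probe rule. For the prophet it is a $K$-probe rule, since the other graphs act as internal randomness. Together with Corollary 1(b), this shows that once the current graph is visible, knowing the law and all future graphs is worth at most a factor $O(L^{5/2})$.

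## 5 Explicit Graph-Theoretic Parameters

We now assume independent edges, as in Esposito et al. (2022). Proofs are in Appendix C. Let $d_k(A,U)$ be the sum of the $\min\{k,|A|\}$ largest values of $p(j,U)$ over $j\in A$. Define

$$
\phi_k(\gamma)=\min_{\substack{\emptyset\ne U\subseteq S\subseteq V\\|S|\ge2}}
\frac{d_1(S,U)+\min\{1,d_k(S,U)\}+\gamma\,d_1(V,U)+\min\{\gamma,d_k(V,U)\}}{|U|}.
$$

The four terms correspond to playing blindly in $S$, probing in $S$, playing blindly anywhere, and probing anywhere. Let $H_K=\sum_{u=1}^K1/u$.

**Theorem 4.** *For $\gamma\in(0,1]$,*

$$\frac{\phi_k(\gamma)}{8H_K}\le\rho_k(\gamma)\le\Bigl(2+\ln\frac K\gamma\Bigr)\phi_k(\gamma).$$

*The same holds for $\gamma=0$, with the factor $2+\ln K$ on the right.*

Restricting the infimum in $\Gamma_k$ to $\gamma\ge1/T$ changes it by at most $1$. Hence substituting $\phi_k$ for $\rho_k$ gives the minimax regret at every horizon, up to logarithms, directly from the matrix $p$. At long horizons the formula simplifies to the rates of Theorem 1.

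**Theorem 5.** *Let $R_T$ be the regret of Rehearse with Scout, and let $a_k=\mu/k+\alpha^\sharp+\kappa$.*

*(a) If the support is strongly observable, then $R_T=O(L^3\sqrt{a_kT})$ for all $T$. For $T\ge a_k^3$,*

$$R^*_k=\Omega\Bigl(\sqrt{a_kT/\ln K}\Bigr),\qquad R^*_\infty=\Omega\Bigl(\sqrt{(\alpha^\sharp+\kappa)T/\ln K}\Bigr).$$

*Moreover, $a_K\le\alpha^\sharp+2\kappa$.*

*(b) If the support is weakly observable and $\varepsilon$ is the smallest positive edge probability, then for all $T$,*

$$R_T=O\Bigl(L^3(\delta^\sharp)^{1/3}T^{2/3}+L^3K\sqrt{\delta^\sharp T/(k\varepsilon)}\Bigr).$$

*The first term dominates for $T\ge K^7/(k\varepsilon)^3$. For $T\ge\delta^\sharp$,*

$$R^*_k\ge R^*_\infty\ge\tfrac1{64}(\delta^\sharp/L)^{1/3}T^{2/3}.$$

For comparison, let $\alpha_\varepsilon$ and $\delta_\varepsilon$ be the independence and weak domination numbers of the graph of edges with probability at least $\varepsilon$, for any threshold $\varepsilon$. When this graph is strongly observable, or respectively when it and the support are weakly observable,

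$$
a_k=O\Bigl(\frac{\alpha_\varepsilon}{k\varepsilon}+\min\Bigl\{K,\frac{\alpha_\varepsilon}\varepsilon\Bigr\}+\frac1\varepsilon\Bigr),\qquad
\delta^\sharp\le\min\Bigl\{K,\frac{2\delta_\varepsilon}\varepsilon\Bigr\}.\tag{2}
$$

**Example 1 (Faulty cliques).** Take $\alpha\ge2$ disjoint cliques of size $m$, with loops, and give every edge probability $\varepsilon$. Without probes, the rate is $\sqrt{(\alpha/\varepsilon)T}$ for every $m$. A set with $u_c$ vertices in clique $c$ has $p(U,U)=\varepsilon\sum_cu_c^2$. It follows that $\mu=\alpha/\varepsilon$, $\kappa=1/\varepsilon$ and $\alpha^\sharp=\Theta(\alpha\min\{m,1/\varepsilon\})$. With $k$ probes, the rate is

$$\sqrt{\Bigl(\frac\alpha{k\varepsilon}+\alpha\min\Bigl\{m,\frac1\varepsilon\Bigr\}+\frac1\varepsilon\Bigr)T}.$$

Thus every term in the first bound of (2) is needed. For $m=1$ and $\varepsilon=1/K$, the gain is $\sqrt k$ all the way to $k=K$. For $m\ge1/\varepsilon$, no information about the graphs gains more than logarithmic factors.

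**Example 2 (Faulty revealing actions).** Take $\delta\ge2$ disjoint stars. Each center has a loop and edges to its $m$ leaves, all with probability $\varepsilon$. Without probes, the rate is $(\delta/\varepsilon)^{1/3}T^{2/3}$. Here $\delta^\sharp=\delta\min\{m,1/\varepsilon\}$. For $m=1$, one probe removes $\varepsilon$ from the leading term. For $m\ge1/\varepsilon$, the original rate holds even for the prophet.

## A Missing Results from Section 3

### A.1 Proof of Lemma 1

We first bound what adaptive probing can achieve.

**Lemma 3.** *Suppose the out-neighborhoods are independent, and let $X_j\ge0$ be a function of $N_G(j)$ for each $j$. For any $k$-probe rule, there are $y_j\in[0,1]$ with $\sum_jy_j\le k+1$ such that $\mathbb EX_I\le\sum_jy_j\,\mathbb EX_j$.*

*Proof.* Let $\mathcal E_j$ be the event that $j$ is probed or played, and let $y_j=\mathbb P(\mathcal E_j)$. At most $k+1$ of these events occur. Until it first touches $j$, the rule has seen only other neighborhoods and its own randomness. So $\mathcal E_j$ is independent of $N_G(j)$. Now take expectations in $X_I\le\sum_j\mathbb I\{\mathcal E_j\}X_j$. ∎

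Fix $S$ and $w$. By the definition of $\rho_k$, some $k$-probe rule has an output $I^*$ with

$$\mathbb P(I^*\notin S)\le\gamma,\qquad\mathbb E\,s(I^*)=\sum_iw(i)\,\mathbb P(i\in N_G(I^*))\ge\rho_k(\gamma).\tag{3}$$

**(a)** If $\gamma\theta\le\rho_k(\gamma)$, this rule satisfies (1), so BestRule does at least as well.

**(b)** Let $M$ be the largest score of an eligible action in $V$. Then $s(I^*)\le M+\theta\,\mathbb I\{I^*\notin S\}$. Applying (3) with $K$ probes gives $\mathbb EM\ge\rho_K(\gamma)-\gamma\theta$. Given $G$, Scout probes an eligible action of score $M$ with probability at least $k/(2K)$.

**(c)** Consider the branch in which $A$ is drawn from $\nu$. All actions of $A$ are eligible, so $\mathbb E\,w(O)\ge m/2$, where $m=\mathbb E\max_{j\in A}s(j)$ in this branch. Put

$$g_j=\mathbb E(s(j)-2m)_+,\qquad Z_j=\{i\ne j:s(i)>2m\}.$$

At most one term in the next sum is nonzero, so

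$$m\ge\mathbb E\sum_j(s(j)-2m)_+\,\mathbb I\{j\in A,\ A\cap Z_j=\emptyset\}.$$

Given $G$, conditioning the draws to avoid $Z_j$ only increases the chance of drawing $j$. That chance is therefore at least $1-(1-\nu(j))^k\ge\frac12\min\{1,k\nu(j)\}$. The pair $(A,Z_j)$ is independent of $s(j)$, and $\mathbb P(A\cap Z_j=\emptyset)\ge1/2$ by Markov's inequality. Hence

$$\sum_j\min\{1,k\nu(j)\}\,g_j\le4m.\tag{4}$$

Let $D=\{j:k\nu(j)<1,\ g_j>32m/k\}$ and $S'=S\setminus D$. By (4), $\nu(D)\le1/8$. Thus $j_0\in S'$ and $w(S')\ge3/4$. Since $w(j_0)\le1/2$, we get $|S'|\ge2$.

Consequently, some $k$-probe rule has an output $I'\in S'$ almost surely and observes each member of $S'$ with probability at least $\rho_k(0)$. Apply Lemma 3 to it with $X_j=\mathbb I\{j\in S'\}(s(j)-2m)_+$. By (4), the actions with $k\nu(j)\ge1$ contribute at most $4m$. All other actions of $S'$ have $g_j\le32m/k$. Therefore

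$$\tfrac34\rho_k(0)\le\mathbb E\,s(I')\le2m+4m+(k+1)\frac{32m}k\le70m,$$

and $m/2\ge\rho_k(0)/200$. ∎

### A.2 Proof of Lemma 2

Sums over $u$ range over executed steps. Whether step $u$ is executed, and which rule it uses, are determined before its graph is drawn.

Consider the sum of $(L-z(\text{label}))_+$ over all tokens. It starts at $2BL$ and stays nonnegative. At step $u$ it falls by at least $(B/8)\,w_u(O_u)$. Thus, on every run,

$$\sum_uw_u(O_u)\le16L.\tag{5}$$

**(i)** Let $\pi_u$ be the law of the output of $f_u$ on a fresh graph. Then

$$2B\langle\pi,\ell\rangle=\sum_{\text{unspent tokens}}\ell(\text{label})+\sum_u\langle\pi_u,\ell\rangle.$$

The conditional law of $\tilde I_u$ is $\pi_u$, so the last sum has the same expectation as $\sum_u\ell(\tilde I_u)$. The token spent at step $u$ has label $\tilde I_u$ unless $\tilde I_u\notin S_u$. By (1) and (5), the expected number of these exceptions is at most $16L/\theta$. Hence

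$$2B\,\mathbb E\langle\pi,\ell\rangle\le B\langle x+\mathbf e_J,\ell\rangle+16L/\theta.$$

Divide by $2B=32Ln$.

**(ii)** Let $r_u(i)$ be the conditional probability that $i\in O_u$. Then $o(i)\ge\frac1{2B}\sum_ur_u(i)$. The process $\exp\bigl(z(i)-(e-1)\sum_ur_u(i)\bigr)$ is a supermartingale starting at $1$. If $z(i)\ge L$ and $\sum_ur_u(i)<L/4$ at the end, its final value exceeds $e^{L/2}$. Apply Markov's inequality and a union bound over $i$.

**(iii)** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_u\bigl(v(\theta)/2-w_u(O_u)\bigr)$ is a supermartingale starting at $1$. If all $n$ steps are executed, then by (5) its final value is at least $e^{17L-16L}$. So, except with probability $e^{-L}$, the loop stops with fewer than $B/8$ pending tokens.

In that case, fewer than $B/4$ tokens have open labels, because at most $n\le B/8$ were spent. In particular, $J$ is closed.

Now condition on the $n$ graphs reserved for the stage, which are independent of the labels. Each $O_u$ has at most $K+1$ possible values, counting unexecuted steps as $\emptyset$. So the final open set belongs to a family of at most $(K+1)^n$ sets that does not depend on the labels. By Hoeffding's inequality, a fixed set of $x$-mass above $1/2$ receives fewer than $B/4$ of the $B$ sampled labels with probability at most $e^{-B/8}$. The union bound gives $(K+1)^ne^{-2Ln}\le e^{-L}$. ∎

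### A.3 Proof of Theorem 2

Fix a comparator $i^*$ and condition on the history at the start of epoch $n$. We show that the epoch has expected regret $O(L^2\sqrt{nT})$. If $L\eta>1/2$, this follows from $T<2L\sqrt{nT}$. So assume $L\eta\le1/2$.

Block $0$ and a possible incomplete last block cost at most $4B$. Below, $\tau\ge1$ ranges over the at most $T/(2B)$ blocks that fit within the horizon. Let $c_\tau$ be the average loss vector of block $\tau$. Let $\mathcal F_\tau$ be the history at its end, with $\mathcal F_{-1}$ the history at the start of the epoch.

Let $Y_\tau$ indicate that the plans for $q_1,\dots,q_{\tau-1}$ succeeded, that is, that block $\tau$ belongs to the epoch. Both $Y_\tau$ and $q_\tau$ are $\mathcal F_{\tau-2}$-measurable. The plan for $q_\tau$ is built afterwards and is $\mathcal F_{\tau-1}$-measurable. Set $\hat d_\tau=0$ if $Y_\tau=0$ or this plan fails.

**Step 1: the loss incurred.** Condition on $\mathcal F_{\tau-2}$ with $Y_\tau=1$, and fix a round $t$ of block $\tau$. If $t$ is a rehearsal round, its expected loss is $\langle\bar q_\tau,\ell_t\rangle$.

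Suppose $t$ is live. Each $P_h$ is determined before stage $h$ starts, so we can apply Lemma 2(i) conditionally and multiply by $P_h$. The filler, weighted by $1-\sum_hP_h$, is at most $\psi$ coordinatewise. Since $1/(n\theta)=\eta$, the expected loss is at most

$$\mathbb E\Bigl\langle\psi+\sum_hP_h\frac{x_h+\mathbf e_J}2,\ \ell_t\Bigr\rangle+\frac\eta2\ \le\ \mathbb E\Bigl\langle\frac{\bar q_\tau+\mathbf e_J}2,\ \ell_t\Bigr\rangle+(L+1)\eta.$$

As $J\sim\bar q_\tau$, the expected loss in either kind of round is at most

$$\langle q_\tau,\ell_t\rangle+1/T+(L+1)\eta.\tag{6}$$

**Step 2: the bias.** Condition on $\mathcal F_{\tau-1}$, with a successful plan, and on $H=h$. The indicators of observing $i$ in the $B$ live rounds are i.i.d. with mean $o(i)$, and are independent of the coins. By symmetry,

$$\mathbb E\,\hat c(i)=\bigl(1-(1-o(i))^B\bigr)c_\tau(i).$$

Call the plan *sound* if the conclusion of Lemma 2(ii) holds in all its stages. Stage $h$ closes $J$ and all of $V_h\setminus V_{h+1}$. So for a sound and successful plan, every $i$ satisfies

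$$\bigl|\mathbb E[\hat d_\tau(i)\mid\mathcal F_{\tau-1}]-(c_\tau(i)-c_\tau(J))\bigr|\le e^{-L/8}\le1/T.$$

For any plan, the conditional mean lies in $[-1,1]$. A plan is unsound with probability at most $LKe^{-L/2}\le1/T$. At most one block of the epoch uses a failed plan. The shift $c_\tau(J)$ cancels against $q_\tau-\mathbf e_{i^*}$, so

$$\mathbb E\sum_\tau Y_\tau\langle q_\tau-\mathbf e_{i^*},c_\tau\rangle\le\mathbb E\sum_\tau\langle q_\tau-\mathbf e_{i^*},\hat d_\tau\rangle+1+\frac T{2B}\cdot\frac5T.\tag{7}$$

**Step 3: the variance.** We have $\eta|\hat d_\tau(i)|\le1$ because $P_h\ge\eta$. The standard second-order bound for exponential weights, applied separately to odd and even blocks, gives

$$\sum_\tau\langle q_\tau-\mathbf e_{i^*},\hat d_\tau\rangle\le\frac{2\ln K}\eta+\eta\sum_\tau\sum_iq_\tau(i)\hat d_\tau(i)^2.\tag{8}$$

Since $q_\tau\le2\bar q_\tau$, the inner sum has conditional mean at most $\sum_h2\bar q_\tau(V_h)/P_h\le4L^2$.

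**Step 4: summing up.** By (6)–(8), the expected regret of the epoch is at most

$$6B+\frac{4B\ln K}\eta+(4L^2+L+1)\eta T+6=O(L^2\sqrt{nT}).$$

Let $n^*<2n_0$ be the first power of two that is at least $n_0$. The epochs up to $n^*$ contribute $O(L^2\sqrt{n_0T})$ in total. By Lemma 2(iii), a later epoch is reached with probability at most $2TLe^{-L}\le1/T$, which adds at most $1$. ∎

### A.4 Proof of Corollary 1

By Lemma 1, Theorem 2 applies with the following values of $n_0$:

- (a) $\max\{34L/\rho,\ (\gamma/\rho)^{2/3}T^{1/3}\}$, where $\rho=\rho_k(\gamma)$;
- (b) $\max\{136LK/(k\rho),\ (2\gamma/\rho)^{2/3}T^{1/3}\}$, where $\rho=\rho_K(\gamma)$;
- (c) $6800L/\rho_k(0)$.

To obtain the bounds in terms of $\Gamma_k$ and $\Gamma_K$, use $R_T\le T$ and

$$(\gamma/\rho)^{1/3}T^{2/3}=(\gamma T)^{1/3}\bigl(\sqrt{T/\rho}\bigr)^{2/3}\le\gamma T+\sqrt{T/\rho}.\qquad∎$$

## B Proof of the Lower Bounds

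We prove Theorem 3, taking $k=K$ in the case of the prophet. Let $\gamma=\Gamma_k/(2T)\in(0,1/2]$ and $\beta=\gamma/8$. The definition of $\Gamma_k$ gives $\sqrt{T/\rho_k(\gamma)}\ge\gamma T$, that is,

$$T\rho_k(\gamma)\le1/\gamma^2.$$

Let $S$ attain the minimum in $\rho_k(\gamma)$, and fix $i_0\in S$. In the base environment, losses are Bernoulli variables, independent of each other and of the graphs. Their means are $\frac12-\beta$ for $i_0$, $\frac12$ on the rest of $S$, and $1$ outside $S$.

Suppose the learner's expected regret against $i_0$ in this environment is below $\beta T/4$. Then, in expectation, it plays $i_0$ more than $3T/4$ times and leaves $S$ at most $\beta T/2\le\gamma T$ times.

Define a rule on a graph $G$ as follows. Draw $t$ uniformly from $[T]$, set $G_t=G$, and generate the other graphs and the base losses internally. Run the learner and output $I_t$. This uses at most $k$ probes of $G$. For the prophet, the rule first probes all of $G$.

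This rule leaves $S$ with probability at most $\gamma$. Hence some $i\in S$ is observed at most $T\rho_k(\gamma)\le1/\gamma^2$ times in expectation in the base environment.

The alternative environment changes only the mean of $i$. It becomes $\frac12-2\beta$ if $i\ne i_0$, and $\frac12+\beta$ if $i=i_0$. In both cases $i_0$ is now suboptimal by $\beta$. The mean moves by $2\beta$ to a value $b\in[3/8,9/16]$, so the relative entropy per observation is at most $4\beta^2/(b(1-b))\le18\beta^2$.

The graphs have the same law in both environments, and whether $i$ is observed in round $t$ is decided independently of $\ell_t$. By the chain rule, the relative entropy between the two laws of the learner's history is at most $18\beta^2/\gamma^2=9/32$. By Pinsker's inequality, their total variation distance is at most $3/8$.

In the alternative environment, the learner therefore plays $i_0$ at least $3T/8$ times in expectation. So one of the two environments forces expected regret at least $\beta T/4=\Gamma_k/64$. By averaging, some fixed loss sequence does too. ∎

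## C Missing Results from Section 5

### C.1 Proof of Theorem 4

**Lower bound.** Fix $S$. By the minimax theorem, it suffices to find, for each distribution $w$ on $S$, a rule with $\mathbb P(I\notin S)\le\gamma$ and $\mathbb E\,w(N_G(I))\ge\phi_k(\gamma)/(8H_K)$.

For some $u$, the $u$-th largest weight is at least $1/(uH_K)$, since otherwise the weights would sum to less than $1$. Let $U$ consist of the $u$ heaviest actions, and put $X_j=|N_G(j)\cap U|$. Then $w(N_G(I))\ge X_I/(H_K|U|)$. Consider four rules, each of which plays in $S$ by default.

1. Play the $j\in S$ maximizing $p(j,U)$. Then $\mathbb EX_I=d_1(S,U)$.
2. Probe the actions defining $d_k(S,U)$, and play one with $X_j\ge1$ if possible. By independence, $\mathbb EX_I\ge1-e^{-d_k(S,U)}\ge\frac12\min\{1,d_k(S,U)\}$.
3. With probability $\gamma$, play the $j\in V$ maximizing $p(j,U)$. Then $\mathbb EX_I\ge\gamma\,d_1(V,U)$.
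4. Probe the actions defining $d_k(V,U)$. One of them has $X_j\ge1$ with some probability $r\ge\frac12\min\{1,d_k(V,U)\}$. When this happens, play it with probability $\min\{1,\gamma/r\}$. Then $\mathbb EX_I\ge\frac12\min\{\gamma,d_k(V,U)\}$.

All four leave $S$ with probability at most $\gamma$. The best of them earns at least one eighth of the numerator in $\phi_k(\gamma)$.

**Upper bound.** Let $(U,S)$ attain $\phi_k(\gamma)$, and take an optimal rule for $S$. With $X_j$ as above, $\rho_k(\gamma)\le\mathbb EX_I/|U|$.

Let $A\subseteq V$, and let $\mathcal E\subseteq\{I\in A\}$ be an event of probability at most $b\in(0,1]$. Lemma 3 gives

$$\mathbb E[X_I\mathbb I_{\mathcal E}]\le d_{k+1}(A,U)\le2d_k(A,U).$$

Next, $M=\max_{j\in A}X_j$ satisfies $\mathbb Ee^M\le Ke^{2d_1(A,U)}$, since each $X_j$ is a sum of independent Bernoulli variables. Using $M\le a+e^{M-a}$ with $a=2d_1(A,U)+\ln(K/b)$, we get

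$$\mathbb E[X_I\mathbb I_{\mathcal E}]\le b\bigl(2d_1(A,U)+\ln(K/b)+1\bigr).$$

Use the first bound if $d_k(A,U)\le b$ and the second otherwise. In either case,

$$\mathbb E[X_I\mathbb I_{\mathcal E}]\le\bigl(2+\ln(K/b)\bigr)\bigl(b\,d_1(A,U)+\min\{b,d_k(A,U)\}\bigr).$$

Apply this to $\{I\in S\}$ with $(A,b)=(S,1)$ and to $\{I\notin S\}$ with $(A,b)=(V,\gamma)$, and add. When $\gamma=0$, the second event is null and is omitted. ∎

### C.2 Proof of Theorem 5

**(a)** Strong observability makes $\kappa$ finite. We claim that

$$\frac1{2a_k}\le\phi_k(0)\le\frac{20}{a_k}.\tag{9}$$

For a set $U$ of size $u\ge2$, write $d=p(U,U)/u$. Then

$$d\ge\frac1\kappa,\qquad \frac du\ge\frac1\mu,\qquad\frac{\max\{1,d\}}u\ge\frac1{2\alpha^\sharp}.\tag{10}$$

The first inequality holds because each $i\in U$ receives total probability at least $1/\kappa$ from $U$. It also gives $\mu\le K\kappa$, and hence $a_K\le\alpha^\sharp+2\kappa$. The second is the definition of $\mu$. For the third, a uniformly random subset $U'\subseteq U$ of size $m=\lfloor u/\max\{1,d\}\rfloor\ge1$ has

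$$\mathbb E\,p(U',U')\le m+(m/u)^2du\le2m.$$

Thus $\alpha^\sharp\ge m\ge u/(2\max\{1,d\})$.

For the left side of (9), take any pair $(U,S)$. If $|U|=1$, then $d_1(S,U)\ge1/(2\kappa)$. Otherwise, $d_1(S,U)\ge d$ and $d_k(S,U)\ge\min\{k,u\}d$. By (10), the ratio in $\phi_k(0)$ is then at least

$$\frac{\min\{\max\{1,d\},\,kd,\,ud\}}u\ge\min\Bigl\{\frac1{2\alpha^\sharp},\frac k\mu,\frac1\kappa\Bigr\}.$$

For the right side, the pair $(i,j)$ defining $\kappa$ gives $\phi_k(0)\le2/\kappa$, with $U=\{i\}$ and $S=\{i,j\}$. Next, given $U$ with $u\ge2$, let $U'=\{j\in U:p(j,U)\le2d\}$. It has more than $u/2$ elements, hence at least two. The pair $(U',U')$ gives

$$\phi_k(0)\le\frac2u\bigl(2d+\min\{1,2kd\}\bigr).$$

Choosing $U$ to attain $\mu$ gives $\phi_k(0)\le8k/\mu$. Choosing it to attain $\alpha^\sharp$, which is always at least $2$, gives $\phi_k(0)\le10/\alpha^\sharp$. Together these yield $a_k\phi_k(0)\le8+10+2$, proving (9).

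The upper bound on $R_T$ now follows from (9), Theorem 4 and Corollary 1(c).

For the lower bounds, note that $\rho_k(\gamma)\le\rho_k(0)+\gamma$, since plays outside $S$ can be redirected into $S$. Separating the cases $\gamma\ge T^{-1/3}$ and $\gamma<T^{-1/3}$ gives

$$\Gamma_k\ge\tfrac1{\sqrt2}\min\bigl\{\sqrt{T/\rho_k(0)},\ T^{2/3}\bigr\}.$$

By (9) and Theorem 4, $\rho_k(0)\le20(2+\ln K)/a_k$. Also $T^{2/3}\ge\sqrt{a_kT}$ when $T\ge a_k^3$. Theorem 3 gives the bound on $R^*_k$. The same argument with $K$ probes gives the bound on $R^*_\infty$, because $\alpha^\sharp+\kappa\le a_K\le a_k$.

**(b)** Singletons show that $\delta^\sharp\ge1$. Put $\gamma_0=\varepsilon/K$ and take any pair $(U,S)$.

If the support has an edge from $S$ into $U$, the ratio in $\phi_K(\gamma_0)$ is at least $\varepsilon/K\ge\gamma_0/\delta^\sharp$. Otherwise $U$ is independent, and each of its vertices lacks both a loop and an edge from another member of $S$. So its vertices are weakly observable. Observability gives $d_K(V,U)\ge\varepsilon\ge\gamma_0$, and the ratio equals

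$$\gamma_0\bigl(d_1(V,U)+1\bigr)/|U|\ge\gamma_0/\delta^\sharp.$$

By Theorem 4, $\rho_K(\gamma_0)\ge\gamma_0/(8H_K\delta^\sharp)$. Corollary 1(b) gives the upper bound. Its first term dominates once $T\ge K^6\delta^\sharp/(k\varepsilon)^3$, and $\delta^\sharp\le K$.

For the lower bound, let $U$ attain $\delta^\sharp$. If $|U|\ge2$, take $S=U$. If $U=\{i\}$, take $S=\{i,j\}$ for some $j\neq i$ with $p(j,i)=0$. No edge of the support goes from $S$ into $U$, so $\phi_K(\gamma)\le2\gamma/\delta^\sharp$ for all $\gamma$.

Let $\gamma_1=(\delta^\sharp/(LT))^{1/3}\le1$. Since $\ln(K/\gamma_1)\le2\ln(KT)$, Theorem 4 gives

$$\rho_K(\gamma_1)\le L\gamma_1/\delta^\sharp=1/(T\gamma_1^2).$$

For $\gamma\le\gamma_1$, monotonicity gives $\sqrt{T/\rho_K(\gamma)}\ge\gamma_1T$. For $\gamma\ge\gamma_1$, we have $\gamma T\ge\gamma_1T$. Hence $\Gamma_K\ge\gamma_1T$, and Theorem 3 concludes the proof. ∎

### C.3 Comparison with the Thresholded Parameters

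We prove (2). Suppose the thresholded graph is strongly observable. Then $\kappa\le1/\varepsilon$. Take $U$ of size $u\ge2$. If at least half of its vertices have no loop in the thresholded graph, they receive at least $(u/2)(u-1)\ge u^2/4$ edges from $U$. Otherwise, by Turán's theorem, its vertices with loops span at least $(u/2)^2/(2\alpha_\varepsilon)$ edges, counting the loops. Hence $\mu\le8\alpha_\varepsilon/\varepsilon$. The definitions give $\alpha^\sharp\le\min\{K,2\mu\}$, and the first bound follows.

For the second, let $U$ attain $\delta^\sharp$. Its vertices are weakly observable in the thresholded graph. So there is a set of $\delta_\varepsilon$ actions such that each vertex of $U$ either belongs to it or receives from it an edge of probability at least $\varepsilon$. Therefore $|U|\le\delta_\varepsilon+\delta_\varepsilon\,d_1(V,U)/\varepsilon$, which gives $\delta^\sharp\le2\delta_\varepsilon/\varepsilon$. ∎
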